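# How many routers must adapt? A fourth-power law for utility maximization in connectionless mesh networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed traffic allocation in a connectionless network lets each of $n$ routers adjust its splitting ratios for each of $D$ destinations. This paper asks how many of these table entries must remain adaptive if the network is to keep a fraction $1/\rho$ of the optimal utility for all nonnegative linear utilities. Equivalently, $\rho$ times the capacity must recover the optimum for all nondecreasing utilities, concave or not. We study the square mesh with unit capacities and sources at every router, in a fluid model that permits forwarding cycles. Up to logarithmic factors, $nD/\rho^4$ adaptive entries are necessary and sufficient. This holds for $\rho$ up to about $n^{1/10}$ when every router hosts a destination, and up to about $n^{1/6}$ when the destinations lie behind a gateway joined to the boundary. Again up to logarithmic factors, the best fully frozen tables lose at least $n^{1/8}$ in the first case and exactly $n^{1/6}$ in the second. Frozen tables that also read the source address are known to lose only $O(\log n)$.

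*Keywords:* Traffic engineering; Network utility maximization; Connectionless networks; Oblivious routing; Lower bounds

## 1. Introduction

A network that serves video and other rate-sensitive applications can respond to its users in two places. Sources can change their rates, and routers can change how they divide traffic among next hops. The second kind of control is the harder one to deploy, since it requires computation and signaling inside the network.

Wang, Ashour, Lagoa, Aybat, and Che (2019) combine the two in their fully distributed traffic allocation algorithm (FDTAA). To keep the router workload low, FDTAA updates variables per destination, where its predecessor (Wang et al., 2017) updated them per source/destination pair. Their Section 5.4 goes further and drops per-destination variables where flows share a predetermined next hop. This nearly halves the work in their example. We ask how far the workload can be cut by predetermining forwarding decisions, even when a loss of utility is accepted.

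Existing results do not settle this, for two reasons. First, the theory of oblivious routing shows that no router needs to adapt if a logarithmic loss is acceptable, but its routes depend on the source address. Second, the known polynomial lower bound for destination-based tables uses links of unbounded capacity, forbids forwarding cycles, and has no adaptive routers.

This paper makes two contributions, both for square meshes with $n$ routers, unit capacities and sources at every router.

First, we prove that loss $\rho$ requires $\Omega(nD/(\rho^4\ln\rho))$ adaptive entries, for $\rho$ up to a power of $n$ specified in Theorem 1. The frozen entries may hold arbitrary ratios, and the adaptive ones may be set by a central controller with full information. For any constant loss, the number of entries that FDTAA adapts is therefore optimal up to a constant factor.

Second, we construct tables, with forwarding cycles, that match this bound up to logarithmic factors. For a mesh with a gateway, we also construct fully frozen loop-free tables whose loss is within a factor $O(\ln n)$ of the best possible.

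## 2. Related work

Hop-by-hop control laws for concave utilities were given by Movsichoff, Lagoa, and Che (2005). Wang et al. (2017, 2019) treat nonconcave utilities through a moment relaxation. Agarwal, Kodialam, and Lakshman (2013) optimize traffic when only some routers are controllable and the others follow standard routing. In our setting, the fixed tables and the positions of the controllable routers are both chosen optimally.

Räcke (2008) showed that every undirected network has fixed flows, one per source/destination pair, whose congestion is within $O(\log n)$ of the optimum for every demand. Logarithmic loss is unavoidable on meshes (Maggs, Meyer auf der Heide, Vöcking, & Westermann, 1997). The polynomial lower bound of Borodin and Hopcroft (1985) concerns routing on single paths, whereas we allow arbitrary splitting. Semi-oblivious routing adapts rates over fixed paths (Hajiaghayi, Kleinberg, & Leighton, 2007; Zuzic, Haeupler, & Roeyskoe, 2023), and so is connection-oriented.

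The closest earlier result is Theorem 4 of Chiesa, Rétvári, and Schapira (2016), which shows that frozen, loop-free, destination-based tables can lose $\Omega(n)$. Their network is a path of unbounded capacity with a unit link from each node to the destination. Loop-freeness forces some router to use only its own unit link. This argument gives only a constant when each router has at most four unit links. We know of no earlier polynomial lower bound for destination-based splitting in that setting, and of no earlier matching bounds on the number of adaptive entries in a mesh.

Our proofs borrow several ideas. That a stream function limits mixing in a steady planar flow is classical (Freidlin & Wentzell, 2012), and its discrete form goes back to Brooks, Smith, Stone, and Tutte (1940). We bound increments of harmonic functions by entropy, in the spirit of Benjamini, Duminil-Copin, Kozma, and Yadin (2015). We also use routing through a random intermediate node (Valiant & Brebner, 1981), two-way balancers (Aspnes, Herlihy, & Shavit, 1994), and Moore's closed Hilbert curve (Sagan, 1994).

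## 3. Notation

Let $m\ge2$ be a power of two and $n=m^2$. The set of routers is $\mathcal B=\{1,\dots,m\}^2$. Horizontal and vertical neighbors are joined by a link of capacity one, shared by the two directions. We consider two placements of the $D$ destinations.

- In the *all-pairs mesh*, one destination is attached to each router, so $D=n$.
- In the *gateway mesh*, each row and each column is extended at both ends by a unit link to one additional node, the gateway. All $D\ge1$ destinations are attached to the gateway.

In both networks, each router has at most four links, not counting those to attached hosts. A *line* is a row or a column.

An *entry* is a pair $(b,d)$ of a router $b$ and a destination $d$ not attached to $b$. For each entry, a source attached to $b$ sends to $d$ at rate $r_b^d\ge0$. A *flow* for $\mathbf r=[r_b^d]$ consists of numbers $x^d(u,v)\ge0$, for adjacent nodes $u,v$, such that
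$$x^d(b)\triangleq\sum_v x^d(b,v)=r_b^d+\sum_u x^d(u,b)\qquad\text{for every entry }(b,d).\tag{1}$$
Its *congestion* is the maximum over links $\{u,v\}$ of $\sum_d\big(x^d(u,v)+x^d(v,u)\big)$. Let $\mathcal R$ be the set of rate vectors that have a flow of congestion at most one.

Functions on routers are row vectors, $\mathbf e_s$ is the unit vector at $s$, and $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 4. Problem statement

The network maximizes $\sum_{b,d}U_b^d(r_b^d)$ over $\mathcal R$. The constraints are those of problem (3) in Wang et al. (2019), with every neighbor permitted as a next hop and with rate bounds and access capacities inactive.

A *design* $\mathcal P$ declares some entries *adaptive*. Every other entry $(b,d)$ is *frozen* and holds a probability vector $P^d(b,\cdot)$ on the neighbors of $b$.

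**Assumption 1.** The design is chosen with knowledge of the network, but before the utilities are known.

**Assumption 2.** Flows must *conform* to the design, that is, $x^d(b,v)=x^d(b)P^d(b,v)$ at every frozen entry.

This is connectionless forwarding. A frozen entry treats all packets for $d$ alike, whatever their source or incoming link. An entry with one prescribed next hop is a special case. The tables may contain cycles.

**Assumption 3.** The source rates and the adaptive entries are set optimally for the given utilities.

A lower bound under Assumption 3 applies to every rate allocation algorithm, distributed or centralized.

Let $\mathcal R_{\mathcal P}$ be the set of rate vectors that have a conforming flow of congestion at most one. The *loss* of $\mathcal P$ is the least $\rho$ such that $\mathcal R\subseteq\rho\,\mathcal R_{\mathcal P}$. Our problem is to determine
$$A(\rho)\triangleq\text{the least number of adaptive entries in a design of loss at most }\rho .$$

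## 5. Main results

### 5.1. Loss and network utility

**Proposition 1.** *For a design $\mathcal P$ and $\rho\ge1$, the following are equivalent.*

*(a) The loss of $\mathcal P$ is at most $\rho$.*

*(b) For all nonnegative linear utilities, the optimal value over $\mathcal R_{\mathcal P}$ is at least $1/\rho$ times that over $\mathcal R$.*

*(c) For all nondecreasing utilities, the optimal value under $\mathcal P$ with capacities multiplied by $\rho$ is at least the optimal value over $\mathcal R$.*

**Proof.** See Appendix A.

Linear utilities are the case $\alpha=\ell=1$ of the polynomial-like utilities of Wang et al. (2019), where their relaxation is exact. The lower bounds below thus hold already for instances that FDTAA solves to optimality.

### 5.2. Lower bounds

**Theorem 1.** *There is a constant $c>0$ such that the following hold for all $\rho\ge2$.*

*(a) In the gateway mesh, if $\rho^6\ln^2\rho\le cn$, then*
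$$A(\rho)\ge \frac{c\,nD}{\rho^4\ln\rho}.$$

*(b) In the all-pairs mesh, if $\rho^8\ln^3\rho\le cn$, then*
$$A(\rho)\ge \frac{c\,nD}{\rho^4\ln\rho}\,\min\Big\{1,\frac{n}{\rho^{10}\ln^3\rho}\Big\}.$$

**Proof.** See Appendix B.

A router has at most $D$ entries, so at least $A(\rho)/D$ routers must adapt. This remains true if a router shares its adaptive variables among destinations. In particular, for fixed $\rho$ and large $n$, a constant fraction of all routers must take part in the control.

### 5.3. Matching designs

**Theorem 2.** *There is a constant $C$ such that the following hold.*

*(a) Let $2\le\rho\le n^{1/6}$ in the gateway mesh, or $2\le\rho\le n^{1/10}$ in the all-pairs mesh. Then*
$$A(\rho)\le \frac{C\,nD\ln^2\rho}{\rho^4}.$$

*(b) The gateway mesh has a design with no adaptive entry and loss at most $Cn^{1/6}\ln^{2/3}n$. Its tables are loop-free, and each entry splits equally among at most two next hops.*

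**Proof.** See Appendix C.

The exponents have a simple heuristic explanation. Random exchanges between neighboring lanes equalize a bundle of $w$ lanes after about $w^2$ hops. Such a bundle occupies $w^3$ routers, so it can be folded into a square of side $w^{3/2}$. The square must handle about $w^{3/2}$ units of traffic, which puts a load $\rho\approx\sqrt w$ on each lane. Releasing this traffic takes $w\approx\rho^2$ adaptive routers out of $w^3\approx\rho^6$.

### 5.4. Fully frozen tables

Theorem 1 gives $A(\rho)>0$ throughout its ranges. Together with Theorem 2(b), this yields the following.

**Corollary 1.** *The least loss of a design without adaptive entries lies between $cn^{1/6}\ln^{-1/3}n$ and $Cn^{1/6}\ln^{2/3}n$ in the gateway mesh. It is at least $cn^{1/8}\ln^{-3/8}n$ in the all-pairs mesh.*

Aggregation by destination therefore has a price. With tables indexed by source and destination, loss $O(\log n)$ needs no adaptive entry (Räcke, 2008). With tables indexed by destination alone, the same loss needs $\Omega\big(nD/(\log^4n\,\log\log n)\big)$ adaptive entries in both meshes.

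## 6. Discussion

On unit-capacity meshes, and in the ranges above, freezing forwarding decisions reduces the number of adaptive entries by a factor $\rho^4$, up to logarithms, and by no more. The results are analytical and concern steady-state allocations. They do not address convergence speed or delay, and our designs use long paths.

Three questions remain open. For the all-pairs mesh, we have no matching design for $\rho$ beyond about $n^{1/10}$, so the exponent $1/8$ is only a lower bound. The designs of Theorem 2(a) contain cycles, and loop-free designs might need more adaptive entries. Finally, our lower bounds do not cover frozen ratios that depend on the incoming link.

## Appendix A. Proof of Proposition 1

The set $\mathcal R_{\mathcal P}$ is a polytope. We first show that it is closed under decreasing rates. Take a conforming flow for $\mathbf r$ and fix $d$. Let $P$ be the matrix of its splitting ratios, adaptive and frozen, restricted to the routers that have an entry for $d$. The ratios at unused adaptive entries may be chosen arbitrarily.

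By (1), $x^d\ge r^d+x^dP$, and iteration gives $x^d\ge\sum_{t\ge0}r^dP^t$. For $0\le\tilde{\mathbf r}\le\mathbf r$, the throughputs $\sum_t\tilde r^dP^t\le x^d$, split by the same ratios, form a conforming flow for $\tilde{\mathbf r}$ with no larger congestion. This is the traffic produced by packets that follow the ratios, so any excess circulation in a flow can be discarded.

Clearly (a) implies (c), and (c) implies (b) by scaling. If (a) fails, some linear functional $\mathbf p$ is larger at a point of $\mathcal R$ than anywhere on $\rho\mathcal R_{\mathcal P}$. Replace its negative coefficients by zero. This does not decrease its value at that point. By the closure property, it does not change its maximum over $\rho\mathcal R_{\mathcal P}$. Hence (b) fails. ∎

## Appendix B. Proof of Theorem 1

We prove two lemmas on planar Markov chains and then apply them to the two meshes.

A *box* $Q$ is a square of $(2R+1)^2$ routers, where $R\ge2$ is even. Its *ring* $j$ consists of the routers at distance $j$ from the center in the norm $\|\cdot\|$. Ring $R$ is the boundary $\partial Q$, and the other routers are interior.

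**Lemma 1.** *Let $P$ be a nearest-neighbor Markov chain on a set $V$ with $\partial Q\subseteq V\subseteq Q$. Suppose that it is stopped on $\partial Q$, which it reaches almost surely from every start. Let $\mu_v$ be the law of the stopping point from $v$. Let $g_s(v)$ be the expected number of visits to $v$ from $s$, including the final visit. Put $\delta=1$ on $\partial Q$ and*
$$\delta(v)=\sum_{v'}P(v,v')\|\mu_{v'}-\mu_v\|_1$$
*for interior $v\in V$. Then every interior $s\in V$ satisfies*
$$\sum_{v\in V}g_s(v)\delta(v)^2\le1+2\ln(8R),\tag{B.1}$$
$$\sum_{v\in V}g_s(v)\min\{1,g_s(v)\}\,\delta(v)\ge\frac1{2\pi}.\tag{B.2}$$

**Proof.** Write $g=g_s$. For interior $v$ we have $\mu_v=\sum_{v'}P(v,v')\mu_{v'}$. Let $H$ denote entropy. The inequalities of Pinsker and Jensen give
$$H(\mu_v)-\sum_{v'}P(v,v')H(\mu_{v'})=\sum_{v'}P(v,v')\,\mathrm{KL}(\mu_{v'}\|\mu_v)\ge\tfrac12\delta(v)^2.$$
Multiply by $g(v)$ and sum over interior $v$. The left side telescopes to $H(\mu_s)\le\ln(8R)$. The boundary contributes one to (B.1), which is thus proved.

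For (B.2), set $g=0$ outside $V$, and set $P(v,\cdot)=0$ unless $v$ is an interior point of $V$. Let $\mathcal E$ be the set of links with an interior endpoint. On $\mathcal E$, define the net flow
$$f(v,v')=g(v)P(v,v')-g(v')P(v',v).$$
At an interior router $v$, the sum $\sum_{v'}f(v,v')$ equals one if $v=s$ and zero otherwise. In both cases it is an integer.

The unit squares of $Q$, adjacent across $\mathcal E$, form a grid whose elementary cycles surround the interior routers. Hence there is a map $\Psi$ from unit squares to the complex unit circle such that
$$\Psi_{\rm left}=e^{2\pi\mathrm i f(v,v')}\,\Psi_{\rm right}$$
for the two squares beside each directed link $(v,v')$. Define
$$a(v,v')=\Psi_{\rm right}\int_0^1e^{2\pi\mathrm i\theta f(v,v')}\,d\theta .$$
Then $a(v,v')=a(v',v)$, and $fa=(\Psi_{\rm left}-\Psi_{\rm right})/(2\pi\mathrm i)$. Thus $fa$ sums to zero over the four links leaving any interior router, including $s$.

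A boundary router $y$ other than a corner has one interior neighbor $y'$, and $f(y',y)=\mu_s(y)$. Corners are never reached. Choose $\chi(y)$ of modulus one, arbitrarily at the corners, such that
$$f(y',y)\,a(y',y)\,\chi(y)=\pi^{-1}\sin(\pi\mu_s(y)).$$
Extend $\chi$ by $\chi(v)=\sum_y\mu_v(y)\chi(y)$ on $V$, and by zero elsewhere. Summation by parts, with each link counted once, gives
$$I\triangleq\sum_{\{v,v'\}\in\mathcal E}f(v,v')a(v,v')\big(\chi(v')-\chi(v)\big)=\sum_{y\in\partial Q}\frac{\sin(\pi\mu_s(y))}{\pi}\ge1-\sum_{y\in\partial Q}g(y)^2.\tag{B.3}$$
Here we used $g=\mu_s$ on $\partial Q$, and $\sin(\pi z)\ge\pi z(1-z)$ on $[0,1]$.

For interior $v$, let $\Psi_v$ be the value of $\Psi$ on one square touching $v$. Since $a$ is symmetric and $\sum_{v'}P(v,v')(\chi(v')-\chi(v))=0$,
$$I=\sum_{v\text{ interior}}g(v)\sum_{v'}P(v,v')\big(a(v,v')-\Psi_v\big)\big(\chi(v')-\chi(v)\big).$$
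The inflow and the outflow at $v$ are each at most $g(v)$. So every partial sum of $f$ around $v$ lies in $[-g(v),g(v)]$, and therefore $|a(v,v')-\Psi_v|\le2\pi\min\{1,g(v)\}$. Also $|\chi(v')-\chi(v)|\le\|\mu_{v'}-\mu_v\|_1$ on $V$. Hence
$$I\le2\pi\sum_{v\in V\text{ interior}}g(v)\min\{1,g(v)\}\,\delta(v).$$
Combining this with (B.3) proves (B.2). ∎

Now fix a design of loss at most $\rho$, a box $Q$, and a destination $d$ not attached in $Q$. Let $Z_d$ be the set of interior routers whose entry for $d$ is adaptive. Let a packet follow the frozen ratios until it reaches $Z_d\cup\partial Q$. Denote by $g_s^d(v)$ its expected number of visits to $v$ from $s$, including the final visit. Iterating (1) as in Appendix A shows that every conforming flow satisfies
$$x^d(v)\ge\sum_{s\in Q}r_s^d\,g_s^d(v),\qquad v\in Q.\tag{B.4}$$
Any single source can send at a positive rate. Hence $g_s^d$ is finite and the packet stops almost surely. Define
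$$\Lambda_d(v)=\sum_{j=0}^{R-1}\ \max_{s\in\text{ring }j}g_s^d(v).$$
This is the load forced on $v$ by the worst choice of one unit source per ring.

**Lemma 2.** *At least one of the following holds:*
$$\sum_{v\in Z_d}\Lambda_d(v)\ge R/8,\tag{B.5}$$
$$\sum_{v\in Q}\Lambda_d(v)\min\{\Lambda_d(v),R\}^2\ge cR^3/\ln R.\tag{B.6}$$

**Proof.** Drop the index $d$, put $M=\min\{\Lambda,R\}$, and suppose that (B.5) fails. Let $q(v)$ be the probability that the packet from $v$ stops on $\partial Q$. Pick one router $s_i$ in each ring $0\le i<R/2$. Then $\sum_ig_{s_i}\le\Lambda$, so
$$\sum_i(1-q(s_i))=\sum_{v\in Z}\sum_i g_{s_i}(v)<R/8 .$$
Hence at least $R/4$ of the $s_i$ have $q(s_i)\ge1/2$. Fix one of them and call it $s$.

Condition the packet to stop on $\partial Q$. The result is a Markov chain $(X_t)$ on $V=\{q>0\}$ with transitions $P(v,v')q(v')/q(v)$. Its expected visits are
$$\tilde g_u(v)=g_u(v)q(v)/q(u)\le g_u(v)/q(u).$$
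Lemma 1 applies to this chain. Let $\delta$ be the function defined there, which does not depend on the starting point.

Start the conditioned chain at $s$. For $R/2\le j\le R$, let $\tau_j$ be its first time in ring $j$, and put $S_j=X_{\tau_j}$. Let $E_j$ be the event $q(S_j)\ge1/4$. The unconditioned packet first meets ring $j$ at a point with $q<1/4$ and then stops on $\partial Q$ with probability at most $1/4$. Dividing by $q(s)$ gives $\Pr(E_j)\ge1/2$.

Apply (B.2) from $S_j$, use the strong Markov property, and sum over $R/2\le j<R$:
$$\frac R4\le2\pi\,\mathbb E\sum_j\mathbf 1_{E_j}\sum_{t=\tau_j}^{\tau_R}\min\{1,\tilde g_{S_j}(X_t)\}\,\delta(X_t).$$
The points $S_j$ lie in different rings, and $\tilde g_{S_j}\le4g_{S_j}$ on $E_j$. So for every trajectory and every $v$,
$$\sum_j\mathbf 1_{E_j}\min\{1,\tilde g_{S_j}(v)\}\le4M(v).$$
Exchange the sums over $j$ and $t$. Then Cauchy–Schwarz, (B.1) and $\tilde g_s\le2g_s$ give
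$$\frac R4\le8\pi\sum_{v\in V}\tilde g_s(v)M(v)\delta(v)\le C\Big(\ln R\,\sum_{v\in Q}g_s(v)M(v)^2\Big)^{1/2}.$$
Square this and sum over the at least $R/4$ choices of $s$. Since $\sum_ig_{s_i}\le\Lambda$, we obtain (B.6). ∎

We turn to the theorem. Let $R$ be the least even integer with $R\ge K\rho^3\ln\rho$, where $K$ is a large absolute constant. As $K$ grows, $\rho^3\ln R/R$ tends to zero uniformly in $\rho\ge2$. We fix $K$ first and then take the constant in the hypotheses of the theorem small enough. In particular, a box has at most $n/2$ routers, and the mesh contains at least $cn/R^2$ disjoint boxes.

Assign to each router of $Q$ a line that contains both the router and a side of its ring. For the center, use its row. Routers in different rings receive different lines.

**Proof of (a).** Take one unit source for $d$ in each interior ring. These sources can reach the gateway along their lines with congestion one. So their rates have a conforming flow of congestion at most $\rho$, and (B.4) gives $\Lambda_d(v)\le4\rho$ for every $v$.

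The left side of (B.6) is then at most $CR^2\rho^3$, so (B.6) fails for large $K$. By (B.5), $|Z_d|\ge R/(32\rho)$. Summing over destinations and disjoint boxes gives at least $cnD/(\rho R)$ adaptive entries. ∎

**Proof of (b).** Let $T_0$ be the set of destinations attached outside $Q$, so that $|T_0|\ge n/2$. We claim that for every $v\in Q$ and every $T\subseteq T_0$ of size $N$,
$$\sum_{d\in T}\Lambda_d(v)\le16\rho\max\{N,R\sqrt N\}.\tag{B.7}$$

Let $N\ge1$ and $\epsilon=1/\max\{N,R\sqrt N\}$. For each $d\in T$ and each interior ring, send rate $\epsilon$ to $d$ from a router of that ring maximizing $g_s^d(v)$. The sources assigned to any one line send at most $N\epsilon\le1$. The total rate is at most $R\le m$.

Assign each $d\in T$ to its row if that row contains at most $\sqrt N$ members of $T$, and to its column otherwise. Fewer than $\sqrt N$ rows contain more than $\sqrt N$ members. So every line is assigned at most $\sqrt N$ destinations, and these receive at most $\sqrt NR\epsilon\le1$ in total.

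Route all traffic through a uniformly random router $z$, in four legs:

1. along the line of the source;
2. perpendicularly to $z$;
3. from $z$ perpendicularly to the line of the destination;
4. along that line to the destination.

Each leg contributes congestion at most one. Hence there is a conforming flow of congestion at most $4\rho$, in which $\sum_{d\in T}x^d(v)\le16\rho$. Now (B.4) proves (B.7).

Put $\eta=16\rho$. By (B.7), the $N$th largest of the numbers $\Lambda_d(v)$, $d\in T_0$, is at most $\eta\max\{1,R/\sqrt N\}$. Therefore
$$\sum_{d\in T_0}\Lambda_d(v)\min\{\Lambda_d(v),R\}^2\le n\eta^3+R^3\sum_{N\ge1}\min\Big\{\frac\eta{N^{1/2}},\frac{\eta^3}{N^{3/2}}\Big\}\le n\eta^3+5\eta^2R^3 .$$
Sum over the at most $9R^2$ routers of $Q$. The number of $d\in T_0$ satisfying (B.6) is then at most
$$C\big(n\rho^3\ln R/R+\rho^2R^2\ln R\big)\le n/4 .$$
The last step uses the choice of $K$ and the hypothesis $\rho^8\ln^3\rho\le cn$. So at least $n/4$ destinations satisfy (B.5).

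Let $A_v=|\{d\in T_0:v\in Z_d\}|$ and $A_Q=\sum_{v\in Q}A_v$. By (B.7) and Cauchy–Schwarz,
$$\frac{nR}{32}\le16\rho\sum_{v\in Q}\big(A_v+R\sqrt{A_v}\big)\le16\rho\big(A_Q+3R^2\sqrt{A_Q}\big).$$
Hence $A_Q\ge c\min\{nR/\rho,\ n^2/(\rho R)^2\}$. Summing over disjoint boxes gives at least
$$\frac{cn^2}{\rho R}\min\Big\{1,\frac n{\rho R^3}\Big\}$$
adaptive entries, which is the stated bound. ∎

## Appendix C. Proof of Theorem 2

We build a frozen table on a square of routers, bound the loads it produces, and then assemble the designs.

Let $k\ge4$ and $w\ge128$ be powers of two, and put
$$L=kw,\qquad\lambda=k+\sqrt w\,\ln k .$$
A *cell* is an $L\times L$ square of routers, divided into $k^2$ *blocks* of size $w\times w$.

**Tour.** The Moore curve is a cyclic tour of all the blocks in which consecutive blocks share a side. For each power of two $h\le k$, it splits into runs of $h^2$ blocks that each fill an $h\times h$ square of blocks (Sagan, 1994). Consequently, routers whose blocks are $i$ steps apart on the tour are at distance at most $Cw\sqrt{1+i}$.

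**Lanes.** Run $w$ disjoint directed lanes along the tour, numbered from left to right. In a block where the tour goes straight, they are parallel segments. In a block where it turns, they are nested L-shapes with $1,3,\dots,2w-1$ routers. Every router lies on exactly one lane.

Divide the tour into *groups* of four consecutive blocks. Three consecutive turns in the same direction would close the tour after four blocks. So each group contains a straight block or two opposite turns. The number $n_i$ of routers of lane $i$ in a group therefore satisfies $w\le n_i\le8w$ and $|n_i-n_{i+1}|\le8$.

**Slices.** Let $N=w/64$. Within a group, number the routers of lane $i$ by their positions $1,\dots,n_i$. The $j$th *slice* of the group consists of the positions in $\big((j-1)n_i/N,\ jn_i/N\big]$ on each lane $i$. These intervals have length between 64 and 512. Number all slices consecutively along the tour by $1,\dots,J$, where $J=wk^2/256$ is even.

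**Mixers.** For each slice $j$ and each $1\le i<w$ with $i\equiv j\pmod2$, choose a unit square inside the slice with opposite sides $u\to u'$ on lane $i$ and $v\to v'$ on lane $i+1$. Call this square a *mixer*.

Such a square exists. A link of lane $i$ has a parallel neighbor on lane $i+1$ unless it touches a corner where lane $i$ is the outer of the two lanes. Links crossing between blocks always have such a neighbor. So one of any three consecutive links will do, and we can take $u$ within three positions of the midpoint of its interval. The positions of $u$ and $v$ differ by at most eight, and so do the midpoints of the two intervals. All four routers are thus within 20 positions of their midpoints, and lie in the slice.

**Table.** In each mixer, $u$ forwards to $v$, and $v'$ splits equally between $u'$ and its own successor. Every other router forwards to its successor on its lane. Call this table $P$.

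A packet entering a mixer on either lane leaves on each of the two lanes with probability $1/2$. It visits no router twice in one passage through a slice. The vector $\varphi$ that equals two at the routers $v,v'$ of each mixer, and one elsewhere, satisfies $\varphi P=\varphi$.

For a packet starting at $s$, number its passages through slices by $j=0,1,2,\dots$. For a router $v$ in the slice of passage $j$, let $h_{s,j}(v)$ be the probability that the packet visits $v$ during that passage. Put
$$\gamma(z)=\min\Big\{\frac1{\sqrt{1+z}},\frac{\sqrt w}{1+z}\Big\}+\frac1w .$$
Call a vector $\beta\ge0$ on the cell *spread* if its mass in every $z\times z$ square is at most $z+k$.

**Lemma 3.** *We have*
$$|h_{s,j}(v)-\varphi(v)/w|\le C(1+j)^{-1/2}e^{-j/w^2},\tag{C.1}$$
$$h_{s,j}(v)\le C\gamma(\|s-v\|).\tag{C.2}$$
*Moreover, for every spread $\beta$ and every router $v$ of the cell,*
$$\sum_s\beta(s)\gamma(\|s-v\|)\le C\lambda.\tag{C.3}$$

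**Proof.** Inequality (C.1) is trivial for $j<4$, so let $j\ge4$. Represent lane $i$ by the two points $i$ and $1-i$ of $\mathbb Z_{2w}$. A slice then acts by averaging all pairs $\{i,i+1\}$ with $i$ of one parity, and this parity alternates between slices.

After the $j-1$ complete passages preceding passage $j$, the position on $\mathbb Z_{2w}$ is a constant, plus $j-2$ independent uniform signs, plus an independent fair bit. The bit cancels the Fourier coefficient at frequency $w$. By Fourier inversion, the probability of entering passage $j$ on a given lane differs from $1/w$ by at most
$$\frac4w\sum_{l=1}^{w/2}\cos^{j-2}(\pi l/w)\le\frac4w\sum_{l\ge1}e^{-2l^2j/w^2}\le4j^{-1/2}e^{-j/w^2}.$$
The number $h_{s,j}(v)$ is a nonnegative combination of these probabilities, with coefficients summing to $\varphi(v)$. This proves (C.1).

Suppose that $h_{s,j}(v)>0$, and let $z=\|s-v\|$. Each passage takes a bounded number of hops, so $1+z\le C(1+j)$. The blocks of $s$ and $v$ are at most $C(1+j/w)$ steps apart on the tour, so $1+z\le Cw\sqrt{1+j/w}$. Using the first bound for $j<w$ and the second for $j\ge w$ gives $1+z\le C\sqrt{w(1+j)}$. Hence $(1+j)^{-1/2}\le C\gamma(z)$, and (C.2) follows from (C.1).

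In (C.3), the term $1/w$ contributes at most $(L+k)/w\le2k$. Grouping the routers by dyadic distance from $v$ bounds the rest by
$$\sum_{1\le2^i\le L}(4\cdot2^i+k)\min\{2^{-i/2},\sqrt w\,2^{-i}\}\le C\big(k+\sqrt w\ln k\big).\qquad∎$$

**Lemma 4.** *Suppose that $w\le k^2$. There are a probability vector $\nu$ and vectors $G_s$, one for each router $s$ of the cell, such that*
$$G_s-G_sP=\mathbf e_s-\nu,\qquad0\le G_s(v)\le C\gamma(\|s-v\|).$$

**Proof.** Let $W_t(v)$ be the expected number of visits to $v$ before the packet from $s$ crosses from slice $J$ to slice 1 for the $t$th time. Let $\nu_t$ be its law just after that crossing. Then $W_t-W_tP=\mathbf e_s-\nu_t$. By (C.1), $\nu_t$ converges to the uniform law $\nu$ on the $w$ routers at which the lanes enter slice 1.

The passages through the slice of $v$ have numbers $j_0,j_0+J,\dots$, where $0\le j_0<J$. Depending only on $s$ and $v$, either the first $t$ or the first $t-1$ of them contribute to $W_t(v)$. Since $J\ge w^2/256$,
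$$\sum_{l\ge1}(lJ)^{-1/2}e^{-lJ/w^2}\le C/w.$$
By (C.1), $W_t(v)-t\varphi(v)/w$ therefore converges to a limit within $C/w$ of $h_{s,j_0}(v)$. Define $G_s$ as this limit plus $C\varphi/w$. The identity follows from $\varphi P=\varphi$, and the bounds follow from (C.2). ∎

**Proof of Theorem 2(b).** We may assume that $m$ is large, since otherwise forwarding along rows has bounded loss. Let $w$ be the largest power of two not exceeding $(m/\ln m)^{2/3}$, and let $k=m/w$. The mesh is then one cell, and $\lambda\le Cm^{1/3}\ln^{2/3}m$.

Open the tour so that it ends in a corner block. Let the lanes run straight through this last block and leave over their gateway links. Form groups, slices and mixers as before, and use the resulting table for every destination. This table is loop-free, and the proof of Lemma 3 applies to all passages up to the exit.

Let $\mathbf r\in\mathcal R$. Only $4z$ links leave a $z\times z$ square, so $\frac14\sum_dr^d$ is spread. A packet passes each slice at most once. By (C.2) and (C.3), every router carries at most $C\lambda$, so the congestion is at most $C\lambda$. ∎

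**Proof of Theorem 2(a).** Suppose for now that $w\le k^2$ and $L\le m$. Tile the mesh with cells. Each side of a cell is crossed by $L$ links, except on the outer boundary of the all-pairs mesh. Call such a link a *gate* if the index of its line is a multiple of $k$. This gives $w$ gates per crossed side.

Make all entries adaptive at the routers incident to a gate. In the all-pairs mesh, also make the entries for $d$ adaptive throughout the cell where $d$ is attached. Freeze all other entries according to the table $P$ of their cell.

Let $\mathbf r\in\mathcal R$, and let $\bar x$ be a flow for $\mathbf r$ of congestion at most one. We build a conforming flow in three steps.

*Step 1: between cells.* For each destination, side and direction, distribute the total crossing flow of $\bar x$ equally over the gates. Each gate carries at most $L/w=k$.

*Step 2: in a cell where $d$ is not attached.* Let $\beta^d(s)$ be $r_s^d$ plus the flow for $d$ that arrives at $s$ through gates. Let $\omega_\sigma^d$ be the flow for $d$ that leaves through side $\sigma$. Conservation of $\bar x$ gives
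$$\sum_s\beta^d(s)=\sum_\sigma\omega_\sigma^d.\tag{C.4}$$
Summed over these destinations, a $z\times z$ square of the cell receives at most $4z$ from its sources and at most $4(z+k)$ through gates. So $\frac18\sum_d\beta^d$ is spread. Also $\sum_{d,\sigma}\omega_\sigma^d\le4L$.

Let $\nu_\sigma$ be the uniform law on the $w$ routers of the cell incident to the gates of $\sigma$. The vector $L\nu_\sigma$ is spread. By Lemma 4 and (C.3), every coordinate of $\sum_s\nu_\sigma(s)G_s$ is at most $\kappa\triangleq C\lambda/L$. Hence
$$F_\sigma\triangleq\kappa\varphi-\sum_s\nu_\sigma(s)G_s$$
satisfies $0\le F_\sigma\le2\kappa$ and $F_\sigma-F_\sigma P=\nu-\nu_\sigma$. Put
$$y^d=\sum_s\beta^d(s)G_s+\sum_\sigma\omega_\sigma^dF_\sigma\ \ge0.$$
By (C.4), the terms in $\nu$ cancel, and
$$y^d+\sum_\sigma\omega_\sigma^d\nu_\sigma=\beta^d+y^dP.$$
This is (1) for the flow in which router $v$ forwards $y^d(v)$ according to $P$ and also feeds its gates as in Step 1. The flow departs from $P$ only at adaptive entries. By Lemma 4 and (C.3),
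$$\sum_dy^d(v)\le C\lambda+8\kappa L\le C\lambda .$$

*Step 3: in the cell where $d$ is attached.* This step occurs only in the all-pairs mesh, and all entries involved are adaptive. Keep $\bar x^d$ on the links inside the cell. For each side and direction, it remains to move traffic between its original crossing points and the gates, and the two totals agree.

For a vertical side, send this traffic along its row to a uniformly random column of the cell, then along that column, and then back along the required row. Treat horizontal sides symmetrically. Summed over destinations and directions, each original crossing accounts for at most one unit, each gate for at most $k$, and the whole side for at most $L$. Thus each side adds congestion at most $k+1$.

The three steps show that the loss is at most $C_0\lambda$ for an absolute constant $C_0\ge1$.

*Choice of parameters.* For $\rho$ below any fixed constant, making every entry adaptive proves the claim. For larger $\rho$, let $k$ be the largest power of two not exceeding $\rho/(2C_0)$. Let $w$ be the largest power of two not exceeding $(k/\ln k)^2$. Then $128\le w\le k^2$, $L\le\rho^3\le m$, and $C_0\lambda\le2C_0k\le\rho$.

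The number of routers incident to a gate is at most
$$\frac{4wn}{L^2}=\frac{4n}{k^2w}\le\frac{Cn\ln^2\rho}{\rho^4},$$
and each has at most $D$ entries. The all-pairs mesh has at most $DL^2\le D\rho^6$ further adaptive entries. This is at most $nD/\rho^4$ when $\rho^{10}\le n$. ∎

## References

Agarwal, S., Kodialam, M., & Lakshman, T. V. (2013). Traffic engineering in software defined networks. In *Proceedings of IEEE INFOCOM*.

Aspnes, J., Herlihy, M., & Shavit, N. (1994). Counting networks. *Journal of the ACM*, *41*(5), 1020–1048.

Benjamini, I., Duminil-Copin, H., Kozma, G., & Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability*, *43*(5), 2332–2373.

Borodin, A., & Hopcroft, J. E. (1985). Routing, merging, and sorting on parallel models of computation. *Journal of Computer and System Sciences*, *30*(1), 130–145.

Brooks, R. L., Smith, C. A. B., Stone, A. H., & Tutte, W. T. (1940). The dissection of rectangles into squares. *Duke Mathematical Journal*, *7*, 312–340.

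Chiesa, M., Rétvári, G., & Schapira, M. (2016). Lying your way to better traffic engineering. Technical report, arXiv:1610.02728.

Freidlin, M. I., & Wentzell, A. D. (2012). *Random perturbations of dynamical systems* (3rd ed.). Springer.

Hajiaghayi, M., Kleinberg, R., & Leighton, T. (2007). Semi-oblivious routing: Lower bounds. In *Proceedings of the ACM-SIAM symposium on discrete algorithms*.

Maggs, B. M., Meyer auf der Heide, F., Vöcking, B., & Westermann, M. (1997). Exploiting locality for data management in systems of limited bandwidth. In *Proceedings of the IEEE symposium on foundations of computer science*.

Movsichoff, B., Lagoa, C., & Che, H. (2005). Decentralized optimal traffic engineering in connectionless networks. *IEEE Journal on Selected Areas in Communications*, *23*(2), 293–303.

Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings of the ACM symposium on theory of computing*.

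Sagan, H. (1994). *Space-filling curves*. Springer.

Valiant, L. G., & Brebner, G. J. (1981). Universal schemes for parallel communication. In *Proceedings of the ACM symposium on theory of computing*.

Wang, J., Ashour, M., Lagoa, C. M., Aybat, N. S., & Che, H. (2019). A fully distributed traffic allocation algorithm for nonconcave utility maximization in connectionless communication networks. *Automatica*, *109*, 108506.

Wang, J., Ashour, M., Lagoa, C., Aybat, N., Che, H., & Duan, Z. (2017). Non-concave network utility maximization in connectionless networks: A fully distributed traffic allocation algorithm. In *Proceedings of the American control conference* (pp. 3980–3985).

Zuzic, G., Haeupler, B., & Roeyskoe, A. (2023). Sparse semi-oblivious routing: Few random paths suffice. arXiv:2301.06647.
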